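# How Accurate Must the Planner Be in Model-based Robust Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of inexact planning in discounted robust Markov decision processes (RMDPs) learned from a generative model. The guarantees of Clavier, Le Pennec and Geist for $L_p$-balls, like their non-robust predecessors, allow any planner that solves the empirical model to accuracy $\eta$, and charge $H\eta$ for it, where $H$ is the horizon. We determine how far this term can be improved. Consider $S$ states, $N$ samples per state-action pair and radius $\beta$, and let $\Lambda=1+H\beta S^{1-1/p}$ and $x=\min(1,S/N)$. For total variation balls, the coefficient of $\eta$ is $1+\sqrt{H\Lambda x}+Hx$ up to logarithms, and we give the worst-case loss for every $N$ and $\eta$. The lower bound holds for every $p$, with $sa$- or $s$-rectangular sets. Thus the factor $H$ is necessary when $N\le S$, already for standard MDPs, and it disappears only when $N\gtrsim SH\Lambda$. We then show that no other algorithm avoids this cost if it must recognize which policies are near-optimal, and we find the minimax sample complexity of that task for total variation. Robustness is known to make one good policy up to $H$ times cheaper to find. It can make the set of good policies $H$ times more expensive to learn.

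## 1 Introduction

A robust MDP (Iyengar, 2005; Nilim and El Ghaoui, 2005) judges a policy by its worst value over a set of transition kernels around a nominal one. When the nominal kernel is available through a simulator, the model-based approach draws $N$ next states for each state-action pair and passes the empirical RMDP to a planner.

Clavier et al. (2024a) analyse this approach for $L_p$-balls. Like Agarwal et al. (2020) for standard MDPs, they treat the planner as a black box with accuracy $\eta$ (their $\epsilon_{\rm opt}$), and obtain bounds of the form
$$\text{true loss}\ \le\ \text{statistical error}+O(H\eta).$$
Later work has concentrated on the first term. The second term is what makes these results apply to arbitrary planners, and it asks the planner to be $H$ times more accurate than the target. We ask:

*How much can a policy that is $\eta$-optimal in the empirical RMDP lose in the true one?*

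Our **first contribution** is an upper bound that holds for all policies at once. It replaces the coefficient $H$ by one that decreases to a constant as $N$ grows (Theorem 4.1).

Our **second contribution** is an example attaining that coefficient (Theorem 5.2). For total variation (TV) with a common radius, the bounds match in all parameters up to logarithms. The worst-case coefficient departs from the non-robust one at $\beta\asymp1/(HS^{1-1/p})$, the radius at which the sharper theorem of Clavier et al. (2024a) stops.

Our **third contribution** is a lower bound for all algorithms, including adaptive ones, that must separate the $\eta$-optimal policies from those that are not $(\eta+\epsilon)$-optimal. For TV and $\epsilon\le\eta$, the empirical model is minimax optimal for this task (Theorem 6.1).

## 2 Related Work

In the non-robust setting, Azar et al. (2013) established the rate $N\asymp H^3/\epsilon^2$. Agarwal et al. (2020) attained it with any planner, with an additional loss $9H\eta$. The full range of $\epsilon$ was reached by Li et al. (2020), and without reward perturbation by Zurek and Chen (2024).

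In the robust setting, Clavier et al. (2024a) have additional losses $3\gamma H\eta$ and $8H\eta$. For TV with a common radius, Shi et al. (2023) showed that $N\asymp H^2\min(H,1/\beta)/\epsilon^2$ is optimal, so robustness helps. Clavier et al. (2024b) pursue this conclusion for general norms. Yang et al. (2026) show, for average reward, that unequal radii add a term quadratic in the span. The lower bounds in these works concern the statistical error. We know of no earlier lower bound for the amplification of $\eta$, even for standard MDPs.

The closest work is Yin and Wang (2021), on finite-horizon non-robust MDPs. They show that empirically $\eta$-optimal policies can be evaluated uniformly at no extra cost when $\eta\le\sqrt{H/S}$. They also show that evaluating all policies costs model-based estimators a factor $S$. We treat all intermediate $\eta$, in the discounted setting, and find the effect of robustness.

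**Table 1.** Coefficient of $\eta$ in the loss, for TV with a common radius, where $\Lambda=1+H\beta$ and $\eta\le H/\Lambda$. Logarithms are omitted and the loss is capped at $H$. Standard MDPs have $\Lambda=1$.

| | $N\le S$ | $S\le N\le SH/\Lambda$ | $SH/\Lambda\le N\le SH\Lambda$ | $N\ge SH\Lambda$ |
|---|---|---|---|---|
| Clavier et al. (2024a), upper bound | $H$ | $H$ | $H$ | $H$ |
| This paper, upper and lower bounds | $H$ | $HS/N$ | $\sqrt{H\Lambda S/N}$ | $1$ |

Our upper bound uses the absorbing-state argument of Agarwal et al. (2020), the total variance technique of Azar et al. (2013), the span bound of Shi et al. (2023) and the two-parameter dual of Clavier et al. (2024a). Paying a factor $S$ only on the difference from the optimal value is an idea from regret analysis (Azar et al., 2017). In our lower bounds, the paired states and routing tree follow the reward-free construction of Jin et al. (2020), and letting the policy select a set of states follows Yin and Wang (2021). The main new ingredient is a set of absorbing states that hides a recurring loss from the empirical robust value.

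## 3 Preliminaries

There are $S$ states and $A\ge2$ actions. Distributions are row vectors, $\operatorname{sp}(V)=\max V-\min V$, and $1/p+1/q=1$. The letters $c,C$ denote positive universal constants, which $\lesssim$ and $\asymp$ hide. A tilde hides logarithms.

### 3.1 Robust Markov Decision Process

An RMDP $M$ has a known reward $R\in[0,1]$, a discount $\gamma=1-1/H$ and a nominal kernel $P_0$. Policies are stationary and may be randomized. Define
$$\kappa_{P,b}(V)=\min\{KV:\ K\text{ a distribution},\ \|K-P\|_p\le b\},$$
$$\mathcal T^\pi V(s)=\min_{b\in\mathcal B_s}\sum_a\pi(a|s)\big[R(s,a)+\gamma\,\kappa_{P_{0,s,a},b_a}(V)\big].$$
In the $sa$-rectangular case, $\mathcal B_s$ is the single point $(\beta_{s,a})_a$. In the $s$-rectangular case, $\mathcal B_s=\{b\ge0:\|b\|_p\le\beta_s\}$.

The operators $\mathcal T^\pi$ and $\mathcal T^*=\max_\pi\mathcal T^\pi$ are monotone $\gamma$-contractions with fixed points $V^\pi,V^*\in[0,H]^S$. The vector $V^\pi$ is the least value of $\pi$ over admissible kernels, and some policy attains $V^*$ (Iyengar, 2005; Wiesemann et al., 2013).

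For a given $\beta\ge0$ we consider three classes.

- The *general classes* $\mathcal M_p^{sa}$ and $\mathcal M_p^s$ contain the $sa$- and $s$-rectangular RMDPs whose radii are at most $\beta$, as in Clavier et al. (2024a).
- The class $\mathcal M_{\rm TV}$ contains the $sa$-rectangular RMDPs with $p=1$ and all radii equal to $\beta$, as in Shi et al. (2023).

For $\beta=0$, each is the class of standard MDPs. Put
$$\rho=\min(1,\beta S^{1/q}),\qquad\Lambda=1+H\rho,\qquad\Psi(t)=\sqrt{H\Lambda t}+Ht.$$
By Hölder's inequality, every admissible distribution is within total variation $\rho$ of its nominal one. Let $B=H$ in the general classes and $B=H/\Lambda$ in $\mathcal M_{\rm TV}$. Then (Appendix A.1)
$$\operatorname{sp}(V^\pi)\le3B,\qquad B\ge\tfrac12,\qquad H\le B\Lambda.\tag{1}$$

The following lemma is a form of the duality used by Clavier et al. (2024a). It is proved in Appendix A.2.

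**Lemma 3.1 (Duality).** Let $p<\infty$ and $b\le\beta$. For every $V$ and every distribution $P$, there are $\omega\in[\min V,\max V]$ and $\lambda\ge0$ such that the coordinatewise minimum $W=\min(V,\omega+\lambda P^{p-1})$ satisfies
$$\kappa_{P,b}(V)-\kappa_{P',b}(V)\le(P-P')W\quad\text{for every distribution }P'.$$
If $p=1$, then $\lambda=0$. If $p>1$, then $P(W<V)\le\rho$.

### 3.2 Generative Model Framework

We draw $N$ independent next states from each $P_{0,s,a}$. The empirical RMDP $\hat M$ has the empirical frequencies $\hat P$ as its nominal kernel, and hats denote its values. The true and empirical *losses* of a policy are
$$\ell(\pi)=\|V^*-V^\pi\|_\infty,\qquad\hat\ell(\pi)=\|\hat V^*-\hat V^\pi\|_\infty.$$
A planner is *$\eta$-accurate* if its output satisfies $\hat\ell(\pi)\le\eta$. The best guarantee valid for all such planners over a class is
$$\mathcal E(N,\eta)=\sup_M\ \mathbb E\,\sup\{\ell(\pi):\hat\ell(\pi)\le\eta\}.$$

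Clavier et al. (2024a) state their oracle condition on $Q$-functions, but their proofs also use it on $V$. The oracle of Agarwal et al. (2020) requires both. The condition on $V$ cannot be omitted. To see this, take $\beta=0$ and a state that jumps uniformly to $2N$ other states, all of which return to it. A policy that takes reward $0$ instead of $1$ exactly at the unsampled states has $\hat Q^\pi=\hat Q^*$, and its true loss is of order $H$.

## 4 The Cost of Inexact Planning with $L_p$-balls

**Theorem 4.1.** Let $1\le p<\infty$ and let $M$ belong to one of the three classes. Put $L=\log(eSAHN/\delta)$, $x=\min(1,SL/N)$ and
$$\xi=B\,\Psi(L/N)+\mathbf 1_{\{p>1\}}\,pHBx.$$
With probability at least $1-\delta$, every policy $\pi$ satisfies
$$\|V^\pi-\hat V^\pi\|_\infty+|\ell(\pi)-\hat\ell(\pi)|\ \le\ C\Big[\xi+\min\{\ell(\pi),\hat\ell(\pi),B\}\,\Psi(x)\Big].$$
In particular, every $\eta$-accurate planner has loss at most $\eta+C\xi+C\min(\eta,B)\Psi(x)$.

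### 4.1 Discussion

The statistical error $\xi$ does not depend on $\eta$. Since $\Psi(x)\le3H$, the coefficient of $\eta$ is always $O(H)$, and it is constant once $N\ge SH\Lambda L$.

For $p=1$ and any $\epsilon\in(0,H]$, we have $\xi\lesssim\epsilon$ when $N\ge LH^3/(\Lambda\epsilon^2)$ in $\mathcal M_{\rm TV}$, or when $N\ge LH^3\Lambda/\epsilon^2$ in the general classes. For $p=1$, this gives the extension to the full range of $\epsilon$ that Clavier et al. (2024a) left open. For $p>1$, $\xi$ contains a term of order $S/N$, and we do not claim that $\xi$ is optimal.

### 4.2 Sketch of Proof

The full proof is in Appendix B. Write $\hat V^\pi=\hat V^*-D$. The vector $\hat V^*$ and its clipped versions obey a Bernstein inequality with no factor $S$. The deficit $D$ can depend arbitrarily on the data, so it costs $\sqrt{x\operatorname{Var}(D)}$ per step.

The deficit is nearly a supermartingale along any admissible chain. The main defect is that nature may redirect a mass $\rho$ at each step. As a result, the total variance of $D$ is about $\Lambda\eta^2$ rather than $H\eta^2$. Summing over the horizon gives $\eta\Psi(x)$.

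## 5 A Matching Lower Bound

**Assumption 5.1.** For a large universal constant $C_0$, we have $S\ge C_0$, $H\ge C_0$ and $\beta S^{1/q}\le1/C_0$.

From now on, $\bar\eta=\min(\eta,H/\Lambda)$ and $x_0=\min(1,S/N)$.

**Theorem 5.2.** Under Assumption 5.1, for every $p\in[1,\infty]$, each of the three classes, every $N\ge1$ and every $\eta\ge0$,
$$\mathcal E(N,\eta)\ \ge\ c\min\{H,\ \eta+\bar\eta\,\Psi(x_0)\}.$$
In $\mathcal M_{\rm TV}$, and in particular for standard MDPs,
$$\mathcal E(N,\eta)=\tilde\Theta\left(\min\left\{H,\ \sqrt{\frac{H^3}{\Lambda N}}+\eta+\bar\eta\Big(\sqrt{H\Lambda x_0}+Hx_0\Big)\right\}\right).\tag{2}$$

### 5.1 Discussion

For $N\le S$ and $\eta\le1$, the loss is at least $cH\eta$. This remains true when errors are measured on $Q$-functions (Appendix C.2). The sample sizes in Agarwal et al. (2020) and Clavier et al. (2024a) grow only logarithmically with $S$, so they include this regime. The factor $H$ in their theorems therefore cannot be reduced by more than a constant.

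Robustness has opposite effects on the two sources of error. By (2), for $\eta\le1$ and large $H$, guaranteeing loss $O(\eta)$ for all $\eta$-accurate planners takes
$$N=\tilde\Theta\Big(\frac{H^3}{\Lambda\eta^2}+SH\Lambda\Big).$$
For constant $\eta$, this is $H^3+SH$ for standard MDPs and $SH^2$ at a constant TV radius. The robust problem is then the more expensive one as soon as $S\gg H$.

Finally, $\Lambda=O(1)$ exactly when $\beta=O(1/(HS^{1/q}))$, which is the small-radius condition of Clavier et al. (2024a). Beyond that radius, for every $p$, removing the amplification takes at least of order $\Lambda$ times as many samples as in a standard MDP.

### 5.2 Sketch of Proof

The full proof is in Appendix C. A hub sends the agent to one of many leaves, and each leaf offers a free and a costly way back. The planner leaves the costly action in place on the rarely sampled leaves. This understates the probability of paying by about $\Psi(x_0)/H$ per step.

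The difficulty is that nature can push a mass of order $\rho$ onto the costly leaves, whether or not they were sampled. This would expose the policy in $\hat M$. We therefore add absorbing *floor* states whose cost matches the policy's empirical long-run cost. Against the optimal policy, nature uses the floor, so both policies have nearly the same empirical value. In the true model, the planner's policy is worse than the floor. Nature then keeps the agent among the leaves, and the excess cost accumulates over the whole horizon.

## 6 Minimax Sample Complexity of Recognizing Near-Optimal Policies

Theorem 5.2 concerns the empirical model. We now allow any use of the samples. An algorithm that knows everything except $P_0$ is said to *$(\eta,\epsilon)$-screen* a class if, on every member, it outputs with probability at least $2/3$ a set $\Pi$ such that
$$\{\pi:\ell(\pi)\le\eta\}\ \subseteq\ \Pi\ \subseteq\ \{\pi:\ell(\pi)\le\eta+\epsilon\}.$$

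**Theorem 6.1.** Suppose that Assumption 5.1 holds, $0<\eta\le cH$ and $0<\epsilon\le cH\min(\eta,1)$. Put
$$N_0=S\Big(\frac{H\Lambda\bar\eta^2}{\epsilon^2}+\frac{H\bar\eta}{\epsilon}\Big).$$

(a) For every $p\in[1,\infty]$, screening any of the three classes requires $N\ge cN_0$ samples per pair.

(b) Suppose also that $\Lambda$, $\eta$ and $\epsilon/\min(\eta,1)$ are at most $cH/\log^2S$. Then an algorithm that samples adaptively needs at least $cSAN_0/\log^4S$ expected samples in total to screen $\mathcal M_p^{sa}$ or $\mathcal M_{\rm TV}$.

(c) In $\mathcal M_{\rm TV}$, for $\epsilon\le\eta$, the minimax number of samples per pair is
$$\tilde\Theta\Big(\frac{H^3}{\Lambda\epsilon^2}+\frac{SH\Lambda\bar\eta^2}{\epsilon^2}\Big).$$
It is attained by $\Pi=\{\pi:\hat\ell(\pi)\le\eta+\epsilon/2\}$.

### 6.1 Discussion

The first term in (c) is the cost of finding one $\epsilon$-optimal policy. The second dominates when $\eta\ge H/(\Lambda\sqrt S)$. For $\eta\le1$, a constant radius divides the first term by order $H$ and multiplies the second by order $H$.

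Throughout the range of the theorem, $N_0\gtrsim S$. The total cost is thus quadratic in $S$ even when the accepted and rejected losses differ by a factor of order $H$.

For $p<\infty$ in the general classes, Theorem 4.1 and the proof of (c) show that (a) is tight up to logarithms when $H/\sqrt S\le\eta\le cH/\Lambda$ and $\epsilon\le\Lambda\eta^2/(pH)$.

### 6.2 Sketch of Proof

We use the same example with the leaves arranged in pairs. A hidden sign determines which leaf of each pair is more likely. We tune the costs so that paying on all the less likely leaves is $\eta$-optimal, while getting a quarter of the pairs wrong has loss above $\eta+\epsilon$. Any valid $\Pi$ then reveals most of the signs, and Fano's inequality applies. A routing tree creates order $SA$ such rows. See Appendix C.4.

## 7 Conclusion

We have determined, up to logarithms, the worst-case loss of inexact model-based planning for standard and TV-robust MDPs, and the sample complexity of recognizing near-optimal policies for $\epsilon\le\eta$. The lower bounds extend to all $L_p$-balls and both forms of rectangularity.

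Theorem 5.2 concerns the worst accurate planner, and particular methods such as value iteration may do better. For $p>1$, our examples use pair-dependent radii, and the exact rate for a common radius remains open. So does the exact cost of screening when $\epsilon\gg\eta$.

## References

- A. Agarwal, S. Kakade, L. F. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- M. G. Azar, R. Munos, H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- M. G. Azar, I. Osband, R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- P. Clavier, E. Le Pennec, M. Geist (2024a). Towards minimax optimality of model-based robust reinforcement learning. *UAI*; arXiv:2302.05372.
- P. Clavier, L. Shi, E. Le Pennec, E. Mazumdar, A. Wierman, M. Geist (2024b). Near-optimal distributionally robust reinforcement learning with general $L_p$ norms. *NeurIPS*.
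- G. Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- A. Nilim, L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*; arXiv:2305.16589.
- W. Wiesemann, D. Kuhn, B. Rustem (2013). Robust Markov decision processes. *Mathematics of Operations Research*.
- Y. Yang, Y. Chen, Y. Chi (2026). Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
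- M. Yin, Y.-X. Wang (2021). Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029.
- M. Zurek, Y. Chen (2024). The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. arXiv:2410.07616.

## Appendix A. Overview and Useful Inequalities

This appendix collects three tools. Appendix B proves Theorem 4.1, and Appendix C proves Theorems 5.2 and 6.1.

### A.1 Proof of (1)

Only the span bound in $\mathcal M_{\rm TV}$ needs proof. Let $\sigma=\min(1,\beta/2)$. Nature may mix any row with weight $\sigma$ on a state of least value. Hence $\operatorname{sp}(V^\pi)\le1+\gamma(1-\sigma)\operatorname{sp}(V^\pi)$. The bound follows from $1-\gamma(1-\sigma)\ge\max(1/H,\sigma)\ge\Lambda/(3H)$. ∎

### A.2 Proof of Lemma 3.1

For $b=0$, take $\omega=\max V$ and $\lambda=0$. For $p=1$, take a maximizer in the standard TV dual (Iyengar, 2005; Shi et al., 2023):
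$$\kappa_{P,b}(V)=\max_{\min V\le\omega\le\max V}\Big\{P\min(V,\omega)-\tfrac b2(\omega-\min V)\Big\}.$$

Let $p>1$ and $b>0$, and let $K$ attain $\kappa_{P,b}(V)$. The point $P$ strictly satisfies the only non-affine constraint. So there are multipliers $\mu\ge0$, $\lambda\ge0$ and $\omega$ with
$$W_i:=V_i-\mu_i=\omega+\lambda\operatorname{sign}(P_i-K_i)|P_i-K_i|^{p-1},\qquad\mu_iK_i=0,\qquad\lambda(\|K-P\|_p-b)=0.$$
These conditions also say that $K-P$ minimizes $v\mapsto vW$ over $\{v:\sum_iv_i=0,\ \|v\|_p\le b\}$. Any $K'$ admissible for $P'$ therefore satisfies
$$K'V\ge K'W\ge P'W+(K-P)W=\kappa_{P,b}(V)+(P'-P)W.$$

We have $W_i\le V_i$, with equality if $K_i>0$. We also have $W_i\le\omega+\lambda P_i^{p-1}$, with equality if $K_i=0$. This gives the form of $W$, and $P(W<V)\le P(K=0)\le\rho$.

Some $i$ has $K_i>0$ and $K_i\ge P_i$, so $\omega\ge V_i\ge\min V$. If $\omega>\max V$, replacing it by $\max V$ leaves $W$ unchanged. ∎

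### A.3 Total variance

For a stochastic matrix $K$, let $\operatorname{Var}_Kf=K(f^2)-(Kf)^2$ and $G=(I-\gamma K)^{-1}$.

**Lemma A.1.** For every vector $f$ and either choice of sign,
$$G\operatorname{Var}_Kf\le\operatorname{sp}(f)^2+2\operatorname{sp}(f)\,G\big(\pm(f-Kf)\big)_+.$$

*Proof.* After negating and shifting $f$, we may take the sign $+$ and assume $0\le f\le\operatorname{sp}(f)$. Then
$$\operatorname{Var}_Kf=(K-I)f^2+(f-Kf)(f+Kf)\le(K-I)f^2+2\operatorname{sp}(f)(f-Kf)_+.$$
Finally, $G(K-I)=(1-\gamma)GK-I$, and $(1-\gamma)GK$ is stochastic. ∎

## Appendix B. An Upper Bound for All Policies

Put $y=L/N$ and $\chi=\mathbf 1_{\{p>1\}}pBx$. If $y>1$, then $\xi\ge H/2$ and Theorem 4.1 is trivial. So assume $y\le1$, which gives $y\le x$.

In B.1 and B.2, $P$ and $\hat P$ denote the true and empirical rows of one pair $(s,a)$, and $\bar P=(P+\hat P)/2$. Coordinates with $\bar P_i=0$ are ignored.

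### B.1 Concentration

**Lemma B.1.** With probability at least $1-\delta$, the following hold for all $(s,a)$, both $V^\circ\in\{V^*,\hat V^*\}$, and all $f=\min(V^\circ,\omega+\lambda P^{p-1})$ with $\omega\in[0,2H]$ and $\lambda\ge0$:
$$\sum_i(P_i-\hat P_i)^2/\bar P_i\lesssim x,\tag{3}$$
$$|(P-\hat P)f|\lesssim\sqrt{y\operatorname{Var}_Pf}+y(\operatorname{sp}(f)+1),\tag{4}$$
$$\operatorname{Var}_{\bar P}V^\circ\lesssim\min(\operatorname{Var}_PV^\circ,\operatorname{Var}_{\hat P}V^\circ)+yB^2.\tag{5}$$

*Proof.* Bernstein's inequality gives $|P_i-\hat P_i|\lesssim\sqrt{yP_i}+y$. Also $|P_i-\hat P_i|\le2\bar P_i$. So each term in (3) is at most $\min(Cy,4\bar P_i)$, which proves (3).

For a vector $f$ independent of $\hat P$, (4) is Bernstein's inequality. Apply it also to $f_0=f-Pf$ and to $f_0^2$, and write $v=Pf_0^2$. This gives
$$(\hat Pf_0)^2\lesssim y\operatorname{sp}(f)^2,\qquad|\hat Pf_0^2-v|\le v/4+Cy\operatorname{sp}(f)^2.$$
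Since $\operatorname{Var}_{\bar P}f\le\bar Pf_0^2$, this proves (5) for $f$, with $\operatorname{sp}(f)$ in place of $B$.

It remains to cover the required vectors by independent ones. Let $V^{s,u}$ be the fixed point of $\hat{\mathcal T}^*$ with its $s$-th output replaced by $u\in[0,H]$. This vector is independent of the samples at $s$. It is 1-Lipschitz in $u$ for the sup norm, and equals $\hat V^*$ at $u=\hat V^*(s)$.

Take grids of mesh $1/N$ for $u$ and $\omega$. The vector $f$ depends on $\lambda$ only through $\min(H,\lambda P^{p-1})$. This is a coordinatewise monotone curve in $[0,H]^S$, so it has a $1/N$-net with $O(SHN)$ points.

A union bound over these polynomially many vectors changes only the constants. The approximation error is $O(1/N)$ in sup norm, and it is absorbed by (4) and (5), using (1). ∎

We work on this event from now on. By (3) and Cauchy–Schwarz, for every $f$,
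$$|(P-\hat P)f|\lesssim\sqrt{x\operatorname{Var}_{\bar P}f}.\tag{6}$$
If $f\ge0$, then $\operatorname{Var}_{\bar P}f\le\|f\|_\infty\bar Pf$. So for either $P'\in\{P,\hat P\}$,
$$\bar Pf\le2P'f+Cx\|f\|_\infty.\tag{7}$$

### B.2 One Bellman backup

**Lemma B.2.** Let $V^\circ\in\{V^*,\hat V^*\}$, let $0\le V\le V^\circ$ with $\operatorname{sp}(V)\le3B$, and put $D=V^\circ-V$. For all $b\in[0,\beta]$ and either $P'\in\{P,\hat P\}$,
$$|\kappa_{P,b}(V)-\kappa_{\hat P,b}(V)|\lesssim\sqrt{y\operatorname{Var}_{P'}V}+\sqrt{x\operatorname{Var}_{\bar P}D}+B\sqrt{y\rho}+By+\chi.$$

*Proof.* By Lemma 3.1, the left side is at most $|(P-\hat P)W|$, where $W$ is the dual vector at $P$ or at $\hat P$, with parameters $\omega,\lambda$. Define
$$W_0=\min(V,\omega+\lambda P^{p-1}),\qquad f=\min(V^\circ-\bar PD,\ \omega+\lambda P^{p-1}).$$

*From $W$ to $W_0$.* If $p=1$, then $W=W_0$, and clipping at a constant does not increase variance.

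Let $p>1$. If $V_i\le\omega$, then $W_i=W_{0,i}$. Otherwise, the function $\phi(u)=\min(V_i-\omega,\lambda u^{p-1})$ takes values in $[0,3B]$ and satisfies $\phi(tu)\ge t^{p-1}\phi(u)$ for $t\in[0,1]$. Since $1-t^{p-1}\le p(1-t)$,
$$|W_i-W_{0,i}|\le3pB\,|P_i-\hat P_i|/\bar P_i.$$
By (3), $|(P-\hat P)(W-W_0)|\lesssim\chi$ and $\bar P(W-W_0)^2\lesssim p^2B^2x$. Lemma 3.1 and (7) give $\bar P(V-W)^2\lesssim B^2(\rho+x)$. So for every $p$,
$$\sqrt{y\operatorname{Var}_{\bar P}W_0}\lesssim\sqrt{y\operatorname{Var}_{\bar P}V}+B\sqrt{y\rho}+\chi.$$

*From $W_0$ to $f$.* We have $|f-W_0|\le|D-\bar PD|$. Hence $\bar P(f-W_0)^2\le\operatorname{Var}_{\bar P}D$ and $\operatorname{sp}(f)\le15B$. Up to an additive constant, $f$ is covered by (4).

Apply (6) to $W_0-f$ and (4) to $f$. Using $\operatorname{Var}_P\le2\operatorname{Var}_{\bar P}$ and $y\le x$, we get
$$|(P-\hat P)W_0|\lesssim\sqrt{x\operatorname{Var}_{\bar P}D}+\sqrt{y\operatorname{Var}_{\bar P}W_0}+By.$$
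Finally, (5) and $V=V^\circ-D$ give $\operatorname{Var}_{\bar P}V\lesssim\operatorname{Var}_{P'}V+\operatorname{Var}_{\bar P}D+yB^2$. Combining these bounds proves the lemma. ∎

### B.3 Proof of Theorem 4.1

Fix $\pi$. Call the true and empirical models "unprimed" and "primed", in either order. Let $V,V'$ be the values of $\pi$, let $\mathcal T,\mathcal T'$ be its operators, and let $P^\pi,P'^\pi$ be its nominal state-transition matrices, with average $\bar P^\pi$.

Let $V^\circ$ be the unprimed optimal value. Put $D=V^\circ-V$, $\eta=\|D\|_\infty$ and $\eta_B=\min(\eta,B)$. By (1), $\operatorname{sp}(D)\le6\eta_B$ and $\eta\le\Lambda\eta_B$. We show that
$$\|V'-V\|_\infty\lesssim\Gamma:=B\Psi(y)+\eta_B\Psi(x)+H\chi.$$

*Linearization.* At each state, $\mathcal T'V'-\mathcal T'V$ lies between the two values of $\gamma K(V'-V)$ obtained from the primed worst-case rows for $V'$ and for $V$. Taking convex combinations row by row gives a stochastic matrix $K$ with
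$$V'-V=G(\mathcal T'V-\mathcal TV),\qquad G=(I-\gamma K)^{-1}.$$
Each row of $K$ is within total variation $\rho$ of the corresponding row of $P'^\pi$.

Lemma B.2 is uniform in $b$, so it covers both forms of rectangularity. Average it over actions, using the concavity of the square root and the concavity of the variance in the distribution. We get $|\mathcal T'V-\mathcal TV|\le e$, where
$$e=C\Big[\sqrt{y\operatorname{Var}_{P'^\pi}V}+\sqrt{x\operatorname{Var}_{\bar P^\pi}D}+B\sqrt{y\rho}+By+\chi\Big].$$
The case $b=0$ gives $|(P^\pi-P'^\pi)V|\le e$, and (6) gives $|(P^\pi-P'^\pi)D|\le e$. Put $E=\|Ge\|_\infty$, so that $\|V'-V\|_\infty\le E$.

*Changing the kernel in the variances.* Centre at the $K$-means, and use (7) for the second bound:
$$\operatorname{Var}_{P'^\pi}V\le\operatorname{Var}_KV+9\rho B^2,\qquad\operatorname{Var}_{\bar P^\pi}D\lesssim\operatorname{Var}_KD+(\rho+x)\eta_B^2.$$
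Therefore
$$e\lesssim\sqrt{y\operatorname{Var}_KV}+\sqrt{x\operatorname{Var}_KD}+\Gamma/H.\tag{8}$$

*Total variances.* Let $K_1$ and $K_2$ be the unprimed worst-case matrices of $\pi$ for $V$ and $V^\circ$. Then $V\le1+K_1V$ and $D\ge\mathcal TV^\circ-\mathcal TV\ge\gamma K_2D$. The rows of $K_1$ and $K_2$ are within total variation $\rho$ of those of $P^\pi$. Hence
$$V-KV\le1+6\rho B+e,\qquad KD-D\le\eta/H+12\rho\eta_B+e.$$
Lemma A.1, with $H\le B\Lambda$ and $\eta\le\Lambda\eta_B$, now gives
$$G\operatorname{Var}_KV\lesssim\Lambda B^2+BE,\qquad G\operatorname{Var}_KD\lesssim\Lambda\eta_B^2+\eta_BE.$$

*Conclusion.* By Jensen's inequality, $G\sqrt v\le\sqrt{H\,Gv}$ for $v\ge0$. Applying $G$ to (8) yields
$$E\lesssim\Gamma+\sqrt{(HyB+Hx\eta_B)E}\le\Gamma+\sqrt{\Gamma E}.$$
Thus $E\lesssim\Gamma$. Using both orders of the models proves the bound on $\|V^\pi-\hat V^\pi\|_\infty$.

Apply that bound to an optimal policy of each model to get $\|V^*-\hat V^*\|_\infty\lesssim\xi$. The bound on $|\ell-\hat\ell|$ follows by the triangle inequality. ∎

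## Appendix C. Lower Bounds

Put
$$m=\lfloor S/8\rfloor,\qquad\sigma=\tfrac\beta2(2m+2)^{1/q},\qquad w=\sigma+1/H.$$
Under Assumption 5.1, we have $m\ge\max(200,S/16)$, $w\le1/8$ and $\Lambda/8\le Hw\le\Lambda$. Moving mass $\sigma/(m+1)$ from each of $m+1$ states to $m+1$ other states is a perturbation of $L_p$ norm exactly $\beta$.

### C.1 The hard RMDP

We use costs $1-R$ and costs-to-go $U=H-V$. The agent minimizes and nature maximizes. The parameters are an integer $d\ge1$ and reals $\nu,g,F$ with
$$2^d\le S/4,\qquad dw\le\tfrac18,\qquad w\le\nu\le\tfrac14,\qquad0\le g\le1/\nu,\qquad0\le F\le Hg\nu.$$
Set $\sigma_1=\sigma$ in $\mathcal M_{\rm TV}$, and $\sigma_1=0$ in the general classes. There are three kinds of states.

- **Routing states** form a complete binary tree with $d$ levels and have cost zero. Above the bottom level, action 1 moves to the left child and the other actions move to the right child. The bottom nodes are called *hubs*. At a hub, a *probing* action draws the next state from a distribution on the leaves defined next. Any other action moves to the floor.
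- **Leaves** are $2m+2$ further states: $m$ pairs of *light* leaves, one *heavy* leaf, and one *spare* leaf that has zero mass in every probing row. Action 1 has cost zero and moves to the root. The other actions are *costly*: they cost $g\nu$, move to the root with probability $\nu+\sigma_1$, and otherwise stay in place.
- **Floor states** are all the remaining states, at least $m$ of them. They are nominally absorbing and cost $F/H$ per step.

In $\mathcal M_{\rm TV}$, every radius is $\beta$. In the general classes, the radius is $\beta$ at hubs and zero elsewhere.

For Theorem 6.1(b), which is $sa$-rectangular, all hub actions are probing. Everywhere else, $d=1$ and only action 1 is probing, so an $s$-rectangular adversary can spend its whole budget on that action.

A *marking* $J$ consists of $m$ light leaves and the spare leaf. Select a hub and one of its probing actions. The policy $\pi_J$ steers from the root to that hub and plays that action. It plays a costly action on $J$ and action 1 at all remaining states.

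**Lemma C.1.** There is a function $z\ge0$, proportional to $g$ and independent of $F$ and of the probing rows, with the following properties.

(i) For $0\le t\le t'\le\nu$,
$$z(t)\le Hg\min\{\nu,5(t+w)\},\qquad z(t')-z(t)\ge\frac{Hg(t'-t)}{400d}.$$

(ii) Suppose that the selected row gives $J$ mass at most $t\le\nu$, that every probing row gives $J$ mass at most $\nu$, and that $F\le(z(t)-g)_+$. Then $U^{\pi_J}\le z(t)$ everywhere.

(iii) Suppose that the selected row gives $J$ mass $t\le\nu$. If $p>1$, suppose also that it gives each unmarked leaf mass at least $\sigma/(m+1)$. Then $U^{\pi_J}\ge z(t)$ on $J$.

(iv) We have $U^*\le F$, with equality on the floor. Suppose that $p=1$, or that each probing row has $m$ leaves of mass at least $\sigma/(2m)$. Then $U^*\ge F-8dF/(Hw)$ everywhere.

*Proof.* Let $\zeta=\gamma(1-\sigma_1)$ and define
$$\tau(t)=\frac{\sum_{i<d}\zeta^i+\gamma(1-t-\sigma)\zeta^{d-1}}{1-\gamma(1-t-\sigma)\zeta^d},\qquad z(t)=\frac{Hg\nu}{1+\gamma\nu\tau(t)}.$$

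(i) We have $\gamma\ge7/8$ and $\zeta^d\ge7/8$. The numerator of $\tau$ is decreasing in $t$ and lies in $[3d/4,2d]$. The denominator is affine in $t$, has slope at least $1/2$, and is at most $t+w+2dw$. So $k=1/\tau$ satisfies
$$k(t)\le4(t+w)\le8\nu,\qquad k(t')-k(t)\ge(t'-t)/(4d).$$
Now $z=Hg\nu k/(k+\gamma\nu)$. This is at most $Hg\min(\nu,k/\gamma)$, and its derivative in $k$ is at least $Hg\gamma/81$ on $[0,8\nu]$. This proves (i).

(ii) Write $z=z(t)$ and $\tau=\tau(t)$. Define $h$ off the floor by:

- $h=0$ on $J$, and $h=h_0:=1+\zeta\tau$ on the other leaves;
- $h=1+\gamma(1-t-\sigma)h_0$ at the selected hub, and $h=1+\gamma h_0/2$ at the other hubs;
- $h=1+\zeta h(\text{chosen child})$ at the other routing states.

The definition of $\tau$ gives $h(\text{root})=\tau$. Thus $h$ is a discounted hitting time of $J$ for a Markov chain, and $0\le h\le H$.

Put $U=z(1-h/H)$ off the floor. On the floor, put $U=z$ in $\mathcal M_{\rm TV}$ and $U=F$ otherwise. The value $U_0$ at unmarked leaves satisfies
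$$z-U_0=g\nu\,\frac{1+\zeta\tau}{1+\gamma\nu\tau}\le g.$$
Since $U_0\ge0$, it follows that $F\le U_0\le z$.

We claim that nature raises the expectation of $U$ under a probing row by at most $\sigma(z-U_0)$. In $\mathcal M_{\rm TV}$, this holds because $\max U=z$ and nature moves mass at most $\sigma$.

In the general classes, all routing states have $h\ge h_0/2$. Indeed $t+\sigma\le1/2$, and $1+\gamma v\ge v$ for $v\le H$. Hence $U\le\omega:=(z+U_0)/2$ off the leaves. Let $W$ equal $U$ on the leaves and $\omega$ elsewhere. For a probing row $P$ and an admissible $K$, Hölder's inequality gives
$$KU\le KW\le PW+\beta\|W-\omega\|_q=PU+\sigma(z-U_0).$$
This proves the claim.

At the other states off the floor, nature can do no better than move mass $\sigma_1$ from the child or root to $J$. The definition of $h$ then shows that the robust cost backup of $U$ is at most $U$ at every zero-cost state. On $J$, the backup is $g\nu+\gamma z(1-\nu\tau/H)=z$. On the floor, it is at most $U$ because $F\le z$. By monotonicity, $U^{\pi_J}\le U\le z$.

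(iii) At the selected row, nature can move mass $\sigma$ from the unmarked leaves to $J$, doing so uniformly if $p>1$. At the other states visited, it moves mass $\sigma_1$ as above. The leaves and the selected path form a closed set for this chain, and $U$ solves its evaluation equations there. So $U^{\pi_J}\ge U=z(t)$ on $J$.

(iv) A policy that avoids costly actions pays at most $F/H$ per step, and nature can keep a floor state absorbing. This proves the first statement.

For the second, let nature move mass $\sigma/2$ to the floor in each probing row, and change nothing else. For $p>1$, it does so by moving $\sigma/(2m)$ from each of $m$ leaves to $m$ distinct floor states.

Under any policy, the expected number of hub visits is at most $2/\sigma$, and there are at most $d+1$ zero-cost steps per hub visit. The expected discounted number of zero-cost steps is therefore at most $\min(H,4d/\sigma)\le8d/w$. Every other step costs at least $F/H$, since $F\le Hg\nu$. The bound follows. ∎

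We will use the following consequence. Suppose that $t\le w$, that $F=(z(t)-g)_+$, and that the hypotheses of (ii) and (iv) hold. Then $F\le10Hgw$ by (i), and so
$$\ell(\pi_J)\le z(t)-F+80dg\le81dg.\tag{9}$$
Lemma C.1 and (9) concern RMDPs whose rows, other than the probing rows, are exactly as specified. In C.2 we account for sampling error in the costly rows.

### C.2 Proof of the first bound in Theorem 5.2

The bound $\mathcal E\ge\min(\eta,H)$ is immediate. At every state, give action 1 reward $1$ and the other actions reward $1-\min(\eta/H,1)$. The policy that always plays action 2 has loss $\min(\eta,H)$ under any kernel.

For the remaining term, take $d=1$. Give each light leaf mass $t_1/m$ and the heavy leaf the rest, so every marking has true mass $t_1$.

**Step 1: an undersampled marking.** We choose $t_1$ and $t_0\le w$ with
$$t_1-t_0\gtrsim\sqrt{wx_0}+x_0\asymp\Psi(x_0)/H,\tag{10}$$
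so that the following event has probability at least $1/2$: some marking $J$ has empirical mass at most $t_0$, and the empirical probing row satisfies the hypothesis of (iv).

*Case 1: $Nw\ge100m$.* Take $t_1=w$. The counts $n_{j,\pm}$ of the light leaves have mean $\bar n=Nw/m\ge100$. Mark the less sampled leaf in each pair, and let $Z=\sum_j\min(n_{j,+},n_{j,-})$.

The difference $X=n_{j,+}-n_{j,-}$ has $\mathbb EX^2=2\bar n$ and $\mathbb EX^4\le2\bar n+3(2\bar n)^2\le16\bar n^2$. By Hölder's inequality,
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{\bar n/2}.$$
Thus $\mathbb EZ\le m\bar n-\frac m2\sqrt{\bar n/2}$.

Resampling one draw changes $Z$ by at most one, and only if the old or new draw is light. The Efron–Stein inequality gives $\operatorname{Var}Z\le2m\bar n$. By Chebyshev's inequality, except with probability $64/m$,
$$Z/N\le t_0:=w-\sqrt{mw/(32N)}.$$

Each count is below $\bar n/2$ with probability at most $4/\bar n$. So, except with probability $8/\bar n$, at least $m$ light leaves have empirical mass at least $w/(2m)$. The two failure probabilities sum to less than $1/2$. In this case $x_0=S/N\le w$, which gives (10).

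*Case 2: $Nw<100m$.* Take $t_1=\min(1/8,m/(4N))$ and $t_0=0$. Then $w\lesssim x_0\lesssim t_1$, which gives (10). The expected number of draws on light leaves is at most $m/2$. So with probability at least $1/2$, at least $m$ light leaves are unsampled, and we mark $m$ of them.

If $p>1$ in this case, we build the RMDP with all radii zero, which the general classes allow. In the rest of the proof we then use $\sigma=0$ and $w=1/H$.

**Step 2: the true loss.** Put
$$\nu=\max(w,t_1),\qquad g=\min(c_1\eta,\,1/\nu),\qquad F=(z(t_0)-g)_+,$$
where $c_1$ is a small universal constant. By (iii), (iv) and (i), every marking satisfies
$$\ell(\pi_J)\ge z(t_1)-F\ge Hg(t_1-t_0)/400.\tag{11}$$
If $g=1/t_1<1/w$, we are in Case 2 and this is $H/400$. Otherwise $g\gtrsim\bar\eta$, and (10) makes it at least $c\bar\eta\Psi(x_0)$.

**Step 3: the costly rows.** If the costly rows were estimated exactly, (9) would give $\hat\ell(\pi_J)\le81g$. We remove their sampling error by making them deterministic, through the following modification.

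Turn one floor state into a *trap*. At least $m$ floor states remain. At the trap, action 1 is free and moves to the root. Its other actions cost $g\nu$ and move to the root with probability $\nu+\sigma_1$, or otherwise stay. At a leaf, a costly action now moves to the trap with certainty and costs $z(t_0)/H\le1$. The trap has the same radius as the leaves, and $\pi_J$ plays action 2 there.

Let $\mathcal G$ be the event that the empirical return probability of this action is at least $\nu+\sigma_1$. It is independent of the probing row.

We may assume $N(\nu+\sigma_1)\ge1/8$: this holds because $Nt_1\ge1/8$ in both cases. A binomial variable with mean at least $1/8$ and success probability at most $1/2$ has fourth central moment at most $C$ times its squared variance. For a centred variable $Y$, Hölder's inequality and Cauchy–Schwarz give $\mathbb P(Y>0)\ge(\mathbb EY^2)^2/(4\mathbb EY^4)$. Hence $\mathbb P(\mathcal G)\ge c$.

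*Empirical loss.* Work on $\mathcal G$ and the event of Step 1. Extend the vector $U$ from the proof of (ii), with $t=t_0$, by the value $z=z(t_0)$ at the trap. The backup at the trap is at most $z$, by $\mathcal G$. At a marked leaf it is $z/H+\gamma z=z$.

To keep the number of high-cost states at $m+1$, we let the trap take the place of the spare leaf, which becomes a floor state. The Hölder bound in (ii) is then unchanged, so $\hat U^{\pi_J}\le z(t_0)$.

The proof of (iv) is also unchanged, because every costly step costs at least $F/H$. As in (9), $\hat\ell(\pi_J)\le81g$, which is at most $\eta$ when $c_1\le1/81$.

*True loss.* Let nature play as in (iii), with the trap counted in $J$ in place of the spare leaf, and leave the new deterministic rows unperturbed. Let $K$ be the resulting chain on the hub, the leaves and the trap. The same vector $U$ solves its evaluation equations everywhere except at the hub, where the backup exceeds $U$ by $\gamma(t_1-t_0)(z-U_0)$. Therefore, at the hub,
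$$U^{\pi_J}-U\ge\gamma(t_1-t_0)(z-U_0)\,n,\tag{12}$$
where $n$ is the expected discounted number of visits to the hub.

An excursion from the hub enters $J$ with probability at most $t_1+2\sigma\le3\nu$, and then lasts at most $1+1/\nu$ further steps in expectation. So its mean length is at most $6$. By Jensen's inequality, $n\ge1/(1-\gamma^6)\ge H/6$.

Since $t_0\le w$, we have $\tau(t_0)\ge1/(8w)\ge1/(8\nu)$, and so
$$z-U_0=g\nu\,\frac{1+\zeta\tau}{1+\gamma\nu\tau}\gtrsim g.$$
At the hub, $U\ge U_0\ge F$ in the general classes, because $h(\text{hub})=\tau\le h_0$. The same holds in $\mathcal M_{\rm TV}$, because there each step hits $J$ with probability at least $\sigma$, so $\tau\le1/(1-\zeta)$ and again $\tau\le h_0$.

Since $U^*\le F$, (12) shows that the modified RMDP satisfies
$$V^*(\text{hub})-V^{\pi_J}(\text{hub})\gtrsim Hg(t_1-t_0).$$
This is (11) up to a constant. So with probability at least $c$, an empirically $\eta$-optimal policy has true loss at least $c\min\{H,\bar\eta\Psi(x_0)\}$. ∎

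*Errors on $Q$-functions.* In the $sa$-rectangular case, $\|\hat Q^*-\hat Q^{\pi_J}\|_\infty\le\hat\ell(\pi_J)$. At the hub, the probing action has optimal cost at most $F$, and its cost under $\pi_J$ is $U^{\pi_J}(\text{hub})$. So the last display also bounds $\|Q^*-Q^{\pi_J}\|_\infty$ from below.

### C.3 The statistical term and the proof of (2)

We use the two-state example of Shi et al. (2023), in $\mathcal M_{\rm TV}$. State 0 has reward zero. All other states have reward one and move to state 1. At state 0, action $a$ moves to state 1 with probability $\sigma+wv_a$ and otherwise stays, where $v_a\in[1,3]$.

Nature moves mass $\sigma$ to state 0. With $\bar v=\sum_a\pi(a|0)v_a$, the Bellman equations give
$$V^\pi(0)=H\varphi(\bar v),\qquad\varphi(v)=\frac v{v+a_0},\qquad a_0=\frac{1/H+\gamma\sigma}{\gamma w}\in[1,2].$$
The difference $V^\pi(1)-V^\pi(0)=1/(\gamma w(a_0+\bar v))$ decreases in $\bar v$. Hence
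$$\ell(\pi)=H\big[\varphi(\max_av_a)-\varphi(\bar v)\big].$$
On $[1,3]$ we have $\varphi'\ge1/16$. Changing one $v_a$ by $\alpha$ gives KL divergence at most $2w\alpha^2$ per sample.

Take $(v_1,v_2)=(1+\alpha,1)$ or $(1,1+\alpha)$, with all other $v_a=1$ and $\alpha=c\min(1,(Nw)^{-1/2})$. The losses of any policy in these two instances sum to at least $H\alpha/16$. By Pinsker's inequality, the two data distributions are within total variation $1/2$. Thus
$$\mathcal E(N,\eta)\gtrsim H\alpha\asymp\min\{H,\sqrt{H^3/(\Lambda N)}\}.$$
Together with C.2, this is the lower bound in (2).

For the upper bound, apply Theorem 4.1 with $B=H/\Lambda$ and $\delta=1/(NH)$, and use $\ell\le H$. Writing $r=\sqrt{H^3L/(\Lambda N)}$, we have $\xi=r+r^2/H$, so $\min(H,\xi)\le2r$. ∎

### C.4 Proof of Theorem 6.1

**Parts (a) and (b).** We use the unmodified RMDP of C.1. Take $d=1$ for (a) and $d=\lfloor\log_2(S/4)\rfloor$ for (b). Put
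$$\Delta=\frac{C_1d^2\epsilon}{H\bar\eta},\qquad\nu=w+\Delta,$$
with $C_1=10^6$. For a small enough $c$, the hypotheses give $dw\le1/8$, $\Delta\le1/8$ and $\eta+\epsilon<H/(3200d)$.

Each probing row receives its own independent uniform $\theta\in\{\pm\}^m$. The row $P_\theta$ gives mass $(w+\Delta)/m$ to leaf $(j,\theta_j)$, mass $w/m$ to leaf $(j,-\theta_j)$, and the rest to the heavy leaf.

Select a probing pair, with sign vector $\theta$. For $u\in\{\pm\}^m$, let $\pi_u$ be the policy whose marked light leaves are the $(j,-u_j)$. Its marked mass is
$$t_u=w+\Delta\operatorname{dist}(u,\theta)/m,$$
where $\operatorname{dist}$ is the Hamming distance.

*The exact loss.* Let $F\le(z(w)-g)_+$. Given $U^*(\text{root})$ and $\max U^*=F$, all leaves satisfy the same contractive scalar Bellman equation. So $U^*$ has a common value $u^*$ on the leaves.

The probing rows differ only by permutations of the leaves, so their backups of $U^*$ agree and are at most $\gamma F$. It follows that $U^*$ does not depend on the sign vectors and is constant on each level of the tree. A non-probing hub action costs $\gamma F$ without using any of nature's budget, so playing it or mixing with it does not help.

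Thus $\pi_u$ is greedy for $U^*$ off the leaves, and $U^{\pi_u}-U^*\le\gamma\ell(\pi_u)$ there. The largest loss is therefore attained at a leaf. By (ii) and (iii),
$$\ell(\pi_u)=z(t_u)-u^*.\tag{13}$$

*Tuning.* First increase $g$ from $0$ to $1/\nu$, keeping $F=(z(w)-g)_+$. Then decrease $F$ to $0$. Along this path, $\ell(\pi_\theta)=z(w)-u^*$ is continuous, starts at zero, and depends on neither the signs nor the selected pair. Stop when it first equals $\eta$, or at the end of the path if it never does. By (9), the stopping point has $g\ge\min\{\eta/(81d),1/\nu\}$.

Let $\operatorname{dist}(u,\theta)\ge m/4$. Since $\Delta/\nu\ge\frac12\min(\Delta/w,1)$ and $1/w\ge\bar\eta$, (13) and (i) give
$$\ell(\pi_u)-\ell(\pi_\theta)\ge\frac{Hg\Delta}{1600d}\ge\frac H{1600d}\min\Big\{\frac{\bar\eta\Delta}{81d},\frac12\Big\}>\epsilon.$$
If the path stopped at loss $\eta$, then $\ell(\pi_u)>\eta+\epsilon$.

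Otherwise $g=1/\nu$ and $F=u^*=0$. Then (i) gives
$$\ell(\pi_u)=z(t_u)\ge\frac{H(w+\Delta/4)}{400d\nu}\ge\frac H{1600d}>\eta+\epsilon.$$
In both cases, a valid set $\Pi$ contains $\pi_\theta$ and contains no $\pi_u$ with $\operatorname{dist}(u,\theta)\ge m/4$.

*Information.* Choosing any $u$ with $\pi_u\in\Pi$ recovers $\theta$ to within distance $m/4$, with probability at least $2/3$. A Hamming ball of that radius has uniform measure at most $e^{-m/8}$. By Fano's inequality, the mutual information $I$ between $\theta$ and the transcript satisfies
$$I\ge\tfrac23\cdot\tfrac m8-\log2\ge m/16.$$

Let $P_{\rm av}$ be the average of the $P_\theta$, and let $n$ be the expected number of samples taken at the selected pair. Condition on the other rows, and compare with the experiment in which the selected row is $P_{\rm av}$. The chain rule for KL divergence gives
$$I\le n\max_\theta\operatorname{KL}(P_\theta\|P_{\rm av})\le n\max_\theta\chi^2(P_\theta\|P_{\rm av})=\frac{n\Delta^2}{2w+\Delta}.$$
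Hence
$$n\ge\frac{m(2w+\Delta)}{16\Delta^2}\gtrsim N_0/d^4.$$
With $d=1$, this proves (a). For (b), sum over the $2^{d-1}A\ge SA/16$ probing pairs.

**Part (c).** For the upper bound, it suffices that $|\ell-\hat\ell|\le\epsilon/2$ whenever $\min(\ell,\hat\ell)\le2\eta$. By Theorem 4.1 with $\delta=1/3$, this holds when
$$N\ge CL\Big[\frac{H\Lambda(B^2+S\bar\eta^2)}{\epsilon^2}+\frac{H(B+S\bar\eta)}\epsilon\Big].$$
The second term is at most the first, because $\epsilon\le\eta\le\Lambda\bar\eta\le\Lambda B$. Also $H\Lambda B^2=H^3/\Lambda$.

For the lower bound, (a) gives the term containing $S$. For the other term, use the example of C.3 with $v_a=1$ for $a\ge2$. Choose two values of $v_1\in[1,3]$ for which playing action 2 has loss $\eta$ and $\eta+2\epsilon$, respectively. They exist because $\eta+2\epsilon\le H/8$, and they differ by at most $32\epsilon/H$.

A screening algorithm distinguishes these two instances with probability at least $2/3$. Pinsker's inequality then forces $Nw\epsilon^2/H^2\gtrsim1$, that is, $N\gtrsim H^3/(\Lambda\epsilon^2)$. ∎
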